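# Sharp Learning Bounds for Priors Pre-Trained on the Same Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much generalization is lost when features are learned from a sample and a predictor is then fitted to them on the same sample. For PAC-Bayes priors built on features with stability coefficient $\beta$, we prove that the classical bound holds with an additional term of order $\beta\sqrt{\mathrm{KL}}$, up to logarithmic factors, and that this term is necessary. Earlier methods give $\beta\cdot\mathrm{KL}$ under uniform stability, and only a $\chi^2$ bound under average-case stability. We then characterize the worst-case generalization gap of *every* class of predictors, up to a factor $O(\log m)$, by a Rademacher-type quantity. For norm-bounded linear predictors with loss $|t|^q$, $1\le q<2$, the gap is $\Theta(m^{-1/2}+\beta^{q/2})$. The upper bounds rest on a decomposition that holds for arbitrary pre-training procedures.

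## 1 Introduction

PAC-Bayes bounds control the generalization gap of a posterior by its relative entropy to a prior chosen before the $m$ training points are drawn [McAllester, 1999]. In practice, much of what makes a prior good is learned from those points. A network is pre-trained, and a final layer or a small correction is then fitted on the same data.

Motivated by this practice, Awasthi, Kale, Karp and Mohri [2020] proved bounds for sample-dependent priors $P_S$. They measure the closeness of two priors in infinite-Rényi divergence or $\ell_1$ distance, and they ask which other notions of closeness are useful. Pre-training calls for another notion. If $P_S$ is a distribution over *heads*, that is, predictors placed on top of learned features, then $P_S$ and $P_{S'}$ are typically mutually singular, however little the features move.

Suppose instead that replacing one training point moves the features by $\beta$. Each fixed Lipschitz head then defines a stable algorithm, and one can apply a stability bound to each head and change measure. Under uniform stability this costs $\beta\cdot\mathrm{KL}$. That argument cannot give more, since the tail $\beta\log(1/\delta)$ of a stable algorithm is sharp [Nguyen-Cung and Nguyen, 2026a, Dewasurendra, 2026]. However, it ignores the fact that all heads share the same features. The rare event on which the features behave badly needs to be paid for only once. Our contributions are as follows.

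1. **General bounds.** We give a PAC-Bayes bound with no assumption on the pre-training procedure. Its additional terms measure how much the predictions change when $1,2,4,\ldots$ points are withheld from pre-training (Theorem 1).

2. **Bounds for stable features.** For Lipschitz heads, reusing the sample costs $\beta\sqrt{\mathrm{KL}}$ up to logarithmic factors (Theorem 2). The effective sample size is thus $\min\{m,\beta^{-2}\}$, whatever the dimension of the features. Mean-square stability suffices at constant confidence, and uniform stability gives exponential tails. The rate is optimal up to logarithmic factors under either assumption.

3. **A characterization for every class.** Our main result identifies the cost of reuse for an arbitrary class of heads, up to a factor $O(\log m)$ (Theorem 3). For linear heads it gives exact rates, which depend on the smoothness of the loss even though the rates for fixed features do not.

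**Related Work.** Dziugaite and Roy [2018] and Rivasplata et al. [2020] treat differentially private priors. Rivasplata et al. [2018] and Maurer [2024] treat Gaussians centered at the output of a stable algorithm. These results need overlapping distributions. Hypothesis set stability [Foster et al., 2019] covers learned features, but its Rademacher bound contains a term $\beta\sqrt m$.

Closest to Theorem 2 are PAC-Bayes bounds for families of stable algorithms. London [2017] obtains a $\chi^2$ bound under average-case stability and a term $\beta\sqrt{m\,\mathrm{KL}}$ under uniform stability. Zhou et al. [2023] obtain a term $\beta\log(m)\,\mathrm{KL}$. Kuzborskij and Szepesvári [2019] use an Efron–Stein variance, which is of order $m\beta^2$ in our setting.

Closest to Theorem 3 is the work of Chen et al. [2022], who dispense with sample splitting for mean-square stable nuisance estimators and a target of fixed dimension. Other results without splitting restrict the complexity of the nuisance class [van der Laan, 2026]. We know of no earlier characterization for general classes.

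Our proofs use several known ideas. Dyadic decompositions of stable algorithms are due to Feldman and Vondrák [2019] and Bousquet et al. [2020]. Progressive validation and averaging over splits appear in Blum et al. [1999], and Wu et al. [2024] use geometric splits in PAC-Bayes bounds. Here the splits are arranged so that all scales form a single martingale. Parity rules are a classical source of bad examples for cross-validation [Kearns and Ron, 1999], and Theorem 4 uses the polynomial designs of Nisan and Wigderson [1994].

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, and let $S=(z_1,\ldots,z_m)\sim\mathcal D^m$, where $z_i=(x_i,y_i)$ and $m\ge2$. Put $J=\lceil\log_2m\rceil$. We write $S^{(i)}$ for $S$ with $z_i$ replaced by an independent copy, and call a point *fresh* if it is drawn from $\mathcal D$ independently of everything else. For $f:\mathcal Z\to\mathbb R$, let
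$$\mathcal Df=\mathbb E_{z\sim\mathcal D}f(z),\qquad \langle f\rangle_i=\mathcal Df-f(z_i).$$
The $\sigma_a$ are independent uniform signs, and $\mathsf D(Q\|P)$ is the relative entropy. All functions and suprema are assumed measurable.

A *pre-trained prior* consists of a fixed distribution $P$ on a parameter space $\Theta$ and a map $(S,\theta)\mapsto h_{S,\theta}$. The prior $P_S$ is the law of $h_{S,\theta}$ for $\theta\sim P$. Let $f_S(\theta,z)\in[0,1]$ be the loss of $h_{S,\theta}$ at $z$. The generalization gap is
$$G_S(\theta)=\frac1m\sum_{i=1}^m\langle f_S(\theta,\cdot)\rangle_i .$$
A posterior with density $r$ relative to $P_S$ is the image of the distribution $Q$ with density $r(h_{S,\theta})$ relative to $P$, and the two relative entropies agree. We therefore state all bounds for distributions $Q$ on $\Theta$.

In the *feature model*,
$$f_S(\theta,(x,y))=g_\theta(\phi_S(x),y).$$
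Here $\phi_S:\mathcal X\to\mathcal V$ is a learned feature map, and $\mathcal V$ is a bounded closed convex subset of a separable Hilbert space. The heads, with the loss absorbed, form a class $\mathcal G=\{g_\theta:\mathcal V\times\mathcal Y\to[0,1]\}$. The variable $y$ holds everything that a head sees directly, which may include the raw input. Fine-tuning all the weights of a network is the case where $\phi_S$ is constantly equal to the pre-trained weight vector and $\theta$ is the update.

**Definition 1.** *The feature learner $\phi$ is* $\beta$-stable *if, for every $i$,*
$$\mathbb E\|\phi_S(x)-\phi_{S^{(i)}}(x)\|^2\le\beta^2$$
*both for fresh $x$ and for $x=x_i$. It is* uniformly $\beta$-stable *if $\|\phi_S(x)-\phi_{S'}(x)\|\le\beta$ for all $x$ and all $S,S'$ differing in one point.*

Throughout, $\beta>0$. Uniform stability implies stability.

## 3 General pre-trained priors

For each $I\subseteq[m]$, let $f^I:\Theta\times\mathcal Z\to[0,1]$ be any function that depends on $S$ only through $(z_i)_{i\notin I}$. One choice is the loss obtained by pre-training without the points in $I$. The function may also depend on $\mathcal D$.

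Let $\tau$ be a uniformly random permutation of $[m]$, and set
$$I_j=\{\tau(1),\ldots,\tau(\min\{2^j,m\})\},\qquad \Delta_j=f^{I_j}-f^{I_{j+1}}.$$
Thus $I_0=\{\tau(1)\}$, $I_J=[m]$, and $|I_j|=2^j$ for $j<J$. Suppressing the argument $\theta$, define
$$U=\frac1m\sum_{i=1}^m\langle f_S-f^{\{i\}}\rangle_i,\qquad V=\sum_{j=0}^{J-1}2^{1-j}\,\mathbb E_\tau\Big[\Delta_j(z_{\tau(1)})^2+\mathcal D\Delta_j^2\Big].$$

**Theorem 1.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, the following holds for all $Q$: if $D=\mathsf D(Q\|P)+\log(6m/\delta)$, then*
$$|\mathbb E_QG_S|\le\sqrt{\frac D{2m}}+|\mathbb E_QU|+2\sqrt{D\big(\mathbb E_QV+m^{-2}\big)} .$$

The first term is the classical bound, and the second is a leave-one-out correction. The theorem is derived in Appendix A from the next two lemmas.

**Lemma 1.** *For every $S$ and $\theta$, we have $G_S=\bar G+U+M$, where*
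$$\bar G=\frac1m\sum_{i=1}^m\langle f^{[m]}\rangle_i,\qquad M=\sum_{j=0}^{J-1}\mathbb E_\tau\langle\Delta_j\rangle_{\tau(1)} .$$
*Moreover, for fixed $S$, $j<J$ and $l\le2^j$, the pairs $(\Delta_j,\tau(l))$ and $(\Delta_j,\tau(1))$ have the same law.*

*Proof.* We have $f_S=(f_S-f^{\{\tau(1)\}})+\sum_j\Delta_j+f^{[m]}$. Apply $\langle\cdot\rangle_{\tau(1)}$ and average over $\tau$. For the second claim, exchanging $\tau(1)$ and $\tau(l)$ preserves the law of $\tau$ and changes neither $I_j$ nor $I_{j+1}$. □

The second claim lets us evaluate each scale on its own block of points. This gives the key inequality, which places no restriction on $\lambda$.

**Lemma 2.** *For every $\theta$ and every $\lambda\in\mathbb R$, we have $\mathbb E_S\exp(\lambda M-\lambda^2V)\le1$.*

*Proof.* Let $X$ be a bounded random variable and $X'$ an independent copy. Since $X'-X$ is symmetric and $\cosh t\le e^{t^2/2}$,
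$$\mathbb E\exp\big(X'-X-(X'-X)^2/2\big)\le1 .$$
Using $(X'-X)^2/2\le X^2+X'^2$ and Jensen's inequality in $X'$, we get
$$\mathbb E\exp\big(\mathbb EX-X-X^2-\mathbb EX^2\big)\le1.\tag{1}$$

Let $B_0=\{1\}$, and let $B_j=\{2^{j-1}+1,\ldots,2^j\}$ for $1\le j<J$. These blocks are disjoint, and $b_j=|B_j|\ge2^{j-1}$. For fixed $\tau$, put
$$M_\tau=\sum_j\sum_{l\in B_j}\frac{\langle\Delta_j\rangle_{\tau(l)}}{b_j},\qquad V_\tau=\sum_j\sum_{l\in B_j}\frac{\Delta_j(z_{\tau(l)})^2+\mathcal D\Delta_j^2}{b_j^2}.$$
Reveal the sample in the order $z_{\tau(m)},\ldots,z_{\tau(1)}$. If $l\in B_j$, the function $\Delta_j$ is known before $z_{\tau(l)}$ is revealed. Applying (1) conditionally at each such step, with $X=\lambda\Delta_j(z_{\tau(l)})/b_j$, gives
$$\mathbb E_S\exp(\lambda M_\tau-\lambda^2V_\tau)\le1 .$$
By Lemma 1, $\mathbb E_\tau M_\tau=M$ and $\mathbb E_\tau V_\tau\le V$. Jensen's inequality in $\tau$ completes the proof. □

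## 4 Stable pre-trained priors

We now work in the feature model. Define
$$\phi^I(x)=\mathbb E\big[\phi_S(x)\mid(z_i)_{i\notin I}\big],\qquad f^I(\theta,(x,y))=g_\theta(\phi^I(x),y),$$
where $x$ is held fixed in the expectation. Convexity ensures that $\phi^I(x)\in\mathcal V$. Since the expectation is taken before the head is applied, the displacements
$$d_j(x)=\|\phi^{I_j}(x)-\phi^{I_{j+1}}(x)\|$$
are common to all heads. The next lemma, proved in Appendix B.1, shows that averaging out $k$ points typically moves the features by at most $\beta\sqrt k$.

**Lemma 3.** *Fix $\tau$.*

(a) *If $\phi$ is $\beta$-stable, then $\mathbb E\,d_j(x)^2\le2^j\beta^2$ for fresh $x$ and for $x=x_i$ with $i\in I_j$. Also, $\mathbb E\|\phi_S(x)-\phi^{\{i\}}(x)\|^2\le\beta^2$ for fresh $x$ and for $x=x_i$.*

(b) *If $\phi$ is uniformly $\beta$-stable, then for every fixed $x$ we have $\|\phi_S(x)-\phi^{\{i\}}(x)\|\le\beta$ and*
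$$\mathbb E\exp\Big(\frac1{4\beta^2}\sum_{j<J}2^{-j}d_j(x)^2\Big)\le3^J .$$

Let $L_Q$ be the smallest $L$ such that $\mathbb E_{\theta\sim Q}(g_\theta(v,y)-g_\theta(v',y))^2\le L^2\|v-v'\|^2$ for all $v,v',y$. If the heads are 1-Lipschitz in $v$, then $L_Q\le1$. Explicit constants and the proof of the following bound are in Appendix B.2.

**Theorem 2.** *Suppose $\phi$ is uniformly $\beta$-stable. For any $\delta\in(0,1/2)$, with probability at least $1-2\delta$, the following holds for all $Q$: if $D=\mathsf D(Q\|P)+\log(6m/\delta)$, then*
$$|\mathbb E_QG_S|\le\sqrt{\frac D{2m}}+O\Big(\frac{\sqrt D}m+L_Q\,\beta\sqrt{D\log(m/\delta)}\Big).$$
*If $\phi$ is only $\beta$-stable, the same bound holds with the factor $\log(m/\delta)$ replaced by $(\log m)/\delta$.*

We next consider arbitrary classes of heads, with no prior and no Lipschitz assumption. The relevant quantity measures how well a class can fit random signs using only small displacements of its inputs.

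**Definition 2.** *The* displacement complexity *of $\mathcal G$ is*
$$\mathfrak D_k(\rho)=\sup\ \mathbb E_{\sigma}\sup_{g\in\mathcal G}\Big|\frac1k\sum_{a=1}^k\sigma_a\big(g(v_a,y_a)-g(v'_a,y_a)\big)\Big|,$$
*where the outer supremum is over all $y_a\in\mathcal Y$ and $v_a,v_a'\in\mathcal V$ with $\frac1k\sum_a\|v_a-v'_a\|^2\le\rho^2$. We write*
$$\mathfrak D^*(\beta)=\sup_{k\ge1}\mathfrak D_k(\beta\sqrt k).$$

Let $\Gamma_m(\beta)$ be the supremum of $\mathbb E\sup_\theta|G_S(\theta)|$ over all input spaces $\mathcal X$, distributions $\mathcal D$, and $\beta$-stable feature learners. Let $\Gamma_m(0)$ be the same supremum over feature maps that do not depend on the sample. The latter is the quantity studied by classical uniform convergence theory.

**Theorem 3.** *For every class $\mathcal G$, every $m\ge2$ and every $\beta>0$,*
$$\max\Big\{\Gamma_m(0),\ \tfrac12\mathfrak D^*(\beta)\Big\}\ \le\ \Gamma_m(\beta)\ \le\ \Gamma_m(0)+8\sum_{j=0}^{J-1}\mathfrak D_{2^j}\big(\beta2^{j/2}\big).$$
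*In particular, $\Gamma_m(\beta)$ and $\Gamma_m(0)+\mathfrak D^*(\beta)$ agree up to a factor $O(\log m)$.*

*Proof. Upper bound.* Dividing each segment $[v_a,v_a']$ into $\lceil r/\rho\rceil$ equal parts and using the triangle inequality gives
$$\mathfrak D_k(r)\le(1+r/\rho)\,\mathfrak D_k(\rho).\tag{2}$$
We bound the three terms of Lemma 1. The map $\phi^{[m]}$ does not depend on $S$, so $\mathbb E\sup_\theta|\bar G|\le\Gamma_m(0)$.

Next, $\sup_g|g(v,y)-g(v',y)|\le\mathfrak D_1(\|v-v'\|)$. Applying this to the population and empirical parts of $U$, together with (2) and Lemma 3(a), gives $\mathbb E\sup_\theta|U|\le4\mathfrak D_1(\beta)$.

Finally, fix $j<J$ and let $k=2^j$. By Lemma 1, the $j$th term of $M$ equals
$$\mathbb E_\tau\,\frac1k\sum_{i\in I_j}\langle\Delta_j\rangle_i .$$
Condition on $\tau$ and on the points outside $I_j$. The functions $\Delta_j(\theta,\cdot)$ are then fixed, and the $k$ points in $I_j$ are i.i.d. Symmetrization therefore gives
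$$\mathbb E\sup_\theta\Big|\frac1k\sum_{i\in I_j}\langle\Delta_j\rangle_i\Big|\le2\,\mathbb E\,\mathfrak D_k(r),\qquad r^2=\frac1k\sum_{i\in I_j}d_j(x_i)^2 .$$
By Lemma 3(a), $\mathbb Er\le\beta\sqrt k$. By (2), the right side is at most $4\mathfrak D_k(\beta\sqrt k)$. Summing the terms proves the upper bound.

*Lower bound.* Clearly $\Gamma_m(\beta)\ge\Gamma_m(0)$. Fix $k$ and any $(v_a,v'_a,y_a)_{a\le k}$ with $\frac1k\sum_a\|v_a-v'_a\|^2\le\beta^2k$. Let $x=(a,s,t)$ be uniform on $[k]\times\{\pm1\}\times[0,1]$, and let $y=y_a$. We call $a$ the bucket of $x$. The tags $t$ are almost surely distinct. Define
$$\phi_S(a,s,t)=\begin{cases}v_a&\text{if }\ s\prod_{i:\,a_i=a,\ t_i\ne t}s_i=1,\\ v'_a&\text{otherwise.}\end{cases}$$

Replacing $z_i$ can affect a fresh point in bucket $a$ only if the old or the new point lies in that bucket. In that case it switches the feature with probability $1/2$. The feature therefore switches with probability at most $1/k$. At $x_i$ only the new point matters, and the probability is $1/(2k)$. In both cases the mean-square change is at most $k^{-2}\sum_a\|v_a-v'_a\|^2\le\beta^2$. Thus $\phi$ is $\beta$-stable.

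Let $N_a$ be the number of training points in bucket $a$, and let $\xi_a=\prod_{i:a_i=a}s_i$. For empty buckets, let $\xi_a$ be an independent uniform sign instead. Then $\xi$ is uniform on $\{\pm1\}^k$ and independent of $(N_a)_a$. All training points in bucket $a$ receive the same feature, namely $v_a$ if $\xi_a=1$ and $v'_a$ otherwise. A fresh point receives each with probability $1/2$. Writing $g_a^\pm=\frac12\big(g(v_a,y_a)\pm g(v'_a,y_a)\big)$, the gap of the head $g$ is
$$\sum_a\Big(\frac1k-\frac{N_a}m\Big)g_a^+-\sum_a\frac{N_a}m\,\xi_a\,g_a^- .$$
Its conditional expectation given $\xi$ is $-\frac1k\sum_a\xi_ag_a^-$. By Jensen's inequality,
$$\mathbb E\sup_\theta|G_S(\theta)|\ge\mathbb E_\xi\sup_g\Big|\frac1k\sum_a\xi_ag_a^-\Big| .$$
Taking the supremum over $k$ and $(v_a,v'_a,y_a)$ gives $\frac12\mathfrak D^*(\beta)$. □

The lower bound $\frac12\mathfrak D^*(\beta)$ does not decrease with $m$. The feature learner that attains it is permutation invariant and never reads the variables $y_i$. The same learner shows that the rate in Theorem 2 is optimal up to logarithmic factors.

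**Corollary 1.** *For all $m,k,\beta$, there are a $\beta$-stable feature learner, a distribution, and $2^k$ heads, each 1-Lipschitz, such that almost surely some head has gap $\frac12\min\{1,\beta\sqrt k\}$. Under the uniform prior, the point mass on that head has relative entropy $k\log2$.*

*Proof.* Take $\mathcal V=[-\frac12,\frac12]$, $\mathcal Y=[k]$, and $g_\theta(v,a)=\frac12+\theta_av$ for $\theta\in\{\pm1\}^k$. Use the construction above with $y_a=a$ and $v_a=-v'_a=\frac12\min\{1,\beta\sqrt k\}$, and choose $\theta=-\xi$. □

The logarithm in Theorem 3 disappears when the terms of the sum decay geometrically away from their peak. This happens for *linear heads*: $\mathcal V$ is the unit ball of $\ell_2$, and $g_w(v,y)=\ell(\langle w,v\rangle,y)$ with $\|w\|\le1$. The following is proved in Appendix B.3.

**Corollary 2.** *Let $1\le q<2$ and $\beta\le1$. Suppose each $\ell(\cdot,y)$ is $A$-Lipschitz on $\mathbb R$ and satisfies $|\ell'(t,y)-\ell'(t',y)|\le A|t-t'|^{q-1}$ wherever the derivatives exist. Then, for linear heads,*
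$$\Gamma_m(\beta)=O_{A,q}\big(m^{-1/2}+\beta^{q/2}\big).$$
*If $\ell(t,y)=|t|^q$ on $[-1,1]$, then $\Gamma_m(\beta)=\Theta_q\big(m^{-1/2}+\beta^{q/2}\big)$.*

For fixed features, the contraction lemma makes every Lipschitz loss as easy as a linear one. Corollary 2 shows that this fails once the sample is reused.

The construction in Theorem 3 makes rare but large changes to the features. One might therefore hope that uniform stability removes these effects. The next result, proved in Appendix B.4, shows that it does not.

**Theorem 4.** *Let $p$ be prime, let $1\le\kappa<p$ be an integer, and suppose $m^2\le p^{\kappa+1}$.*

(a) *For every $\beta$, there are uniformly $\beta$-stable features in $\mathbb R^2$, a distribution, and a class of 1-Lipschitz heads with $\log|\Theta|=p^2\log(2p)$, such that with probability at least $1/2$ some head has gap at least $\min\{1/2,\ \beta p/(4\kappa)\}$.*

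(b) *For linear heads with loss $|t|$, there are uniformly $3\kappa p^{-3/2}$-stable features and a distribution such that, with probability at least $1/2$, some head has gap at least $1/(4p)$.*

Taking $\kappa=\lceil2\log m/\log p\rceil$, part (a) matches the term $\beta\sqrt{\mathrm{KL}}$ up to logarithmic factors. Part (b) gives a gap of order $(\beta/\kappa)^{2/3}$.

We end with two remarks on using these bounds.

**Choice of $\beta$.** For Lipschitz heads controlled by relative entropy, stability of order $m^{-1/2}$ is the threshold for retaining the classical rate, up to logarithms. For linear heads with loss $|t|^q$, the threshold is exactly $m^{-1/q}$. For the absolute loss, Theorem 4(b) with $p\asymp m^{2a/3}$ shows that even uniform stability $m^{-a}$ is insufficient when $0<a<3/4$.

**Arbitrary pre-training.** Bagging makes any procedure stable, by an argument of Soloff et al. [2024]. Let $\psi$ be any permutation-invariant feature learner with values in the unit ball. Define $\phi_S(x)=\mathbb E_T\psi_T(x)$, where $T$ consists of the $z_i$ with $\sigma_i=1$ and $x_i\ne x$. Training points thus receive out-of-bag features.

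Writing $S^{-i}$ for $S$ without $z_i$, we have $\phi_S(x)-\phi_{S^{-i}}(x)=\mathbb E_\sigma[\sigma_i\psi_T(x)]$. By Bessel's inequality, the squared norms of these differences sum over $i$ to at most 1. By exchangeability, each has mean at most $1/m$ for fresh $x$. Moreover, $\phi_S(x_i)=\phi_{S^{-i}}(x_i)$, and $x_i$ is fresh for $S^{(i)}$. Hence $\phi$ is $2/\sqrt m$-stable. For 1-Lipschitz heads, Theorem 2 then gives the rate $\sqrt{D\log(m)/m}$ at constant confidence, with no convexity or complexity assumption on $\psi$.

## 5 Conclusion

For priors built by pre-training, closeness of the features is enough for sharp generalization bounds, even when the priors are mutually singular. The cost of reusing the sample is the displacement complexity of the heads, and in PAC-Bayes form it is $\beta\sqrt{\mathrm{KL}}$.

Two questions remain open. We do not know the exact logarithmic factors in Theorems 2 and 3. Also, our characterization is for mean-square stability. Under uniform stability, for linear heads with the absolute loss and $m$ polynomial in $1/\beta$, we only place the cost between $\beta^{2/3}$ and $\beta^{1/2}$.

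## Broader Impact

This work is theoretical. It indicates when a two-stage learning procedure can be evaluated without splitting the data, and when doing so understates the error. The stability-based guarantees apply only where the stability assumption has been established.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

We use the classical PAC-Bayes bound [Seeger, 2002, Maurer, 2004]. For a sample-independent loss in $[0,1]$, it states that with probability at least $1-\eta$, every $Q$ has absolute gap at most
$$\sqrt{\frac{\mathsf D(Q\|P)+\log((m+1)/\eta)}{2m}} .$$
Apply it to $f^{[m]}$ with $\eta=\delta/2$. This gives $|\mathbb E_Q\bar G|\le\sqrt{D/(2m)}$ for all $Q$.

For $M$ we use the method of mixtures [de la Peña et al., 2004], as do Kuzborskij and Szepesvári [2019]. Let $\lambda\sim N(0,m^2/2)$ and
$$Z=\mathbb E_\lambda\mathbb E_{\theta\sim P}\exp\big(\lambda M(\theta)-\lambda^2V(\theta)\big).$$
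By Lemma 2, $\mathbb EZ\le1$, so $Z\le2/\delta$ with probability at least $1-\delta/2$.

For any $Q$, put $a=\mathbb E_QM$ and $b=\mathbb E_QV$. Since $|\Delta_j|\le1$, we have $b\le8$. The Donsker–Varadhan inequality, applied for each $\lambda$, gives
$$Z\ge e^{-\mathsf D(Q\|P)}\,\mathbb E_\lambda e^{\lambda a-\lambda^2b}=\frac{e^{-\mathsf D(Q\|P)}}{\sqrt{1+m^2b}}\exp\Big(\frac{a^2}{4(b+m^{-2})}\Big).$$
As $\sqrt{1+m^2b}\le3m$, the event $Z\le2/\delta$ implies $a^2\le4D(b+m^{-2})$ for all $Q$. A union bound and Lemma 1 finish the proof. □

## B Proofs of results in Section 4

### B.1 Proof of Lemma 3

Fix $x$, and let $X_l=\phi^{\{\tau(1),\ldots,\tau(l)\}}(x)$. Then $X_m,X_{m-1},\ldots,X_0$ is a martingale, and
$$X_{l-1}-X_l=\mathbb E\big[\phi_S(x)-\phi_{S^{(\tau(l))}}(x)\ \big|\ z_{\tau(l)},\ldots,z_{\tau(m)}\big].$$
The quantity $d_j(x)$ is the norm of a sum of at most $2^j$ consecutive increments. Different values of $j$ use disjoint sets of increments.

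(a) For fresh $x$, each increment has mean square at most $\beta^2$, by Jensen's inequality. Martingale increments are orthogonal, so $\mathbb E\,d_j(x)^2\le2^j\beta^2$. If $i\in I_j$, then $x_i$ is independent of the function $d_j$, so the same bound holds at $x_i$. The last claim follows from Jensen's inequality, since $\phi^{\{i\}}$ is the average of $\phi_{S^{(i)}}$ over the replacement point.

(b) The same representation gives $\|\phi_S(x)-\phi^{\{i\}}(x)\|\le\beta$, and every increment has norm at most $\beta$. Pinelis [1994, Theorem 3.5] shows that a sum $H$ of $n$ Hilbert-valued martingale differences, each of norm at most $\beta$, satisfies
$$\Pr[\|H\|\ge t]\le2e^{-t^2/(2n\beta^2)} .$$
Hence
$$\mathbb E\,e^{\|H\|^2/(4n\beta^2)}\le1+\int_1^\infty2u^{-2}\,du=3 .$$
Apply this conditionally to the $J$ successive groups of increments. □

### B.2 Proof of Theorem 2

We prove that, with probability at least $1-2\delta$, all $Q$ satisfy
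$$|\mathbb E_QG_S|\le\sqrt{\frac D{2m}}+\Big(\frac2m+L_Q\,\beta\,\Xi\Big)\sqrt D,$$
where $\Xi=14\sqrt{\log(2m/\delta)}$ under uniform stability and $\Xi=6\sqrt{J/\delta}$ under stability.

Define the following quantities, which do not depend on the head:
$$W_0=\frac1m\sum_i\Big(\|\phi_S(x_i)-\phi^{\{i\}}(x_i)\|+\mathcal D\|\phi_S-\phi^{\{i\}}\|\Big),$$
$$W=\sum_{j<J}2^{1-j}\,\mathbb E_\tau\big[d_j(x_{\tau(1)})^2+\mathcal Dd_j^2\big].$$
By the definition of $L_Q$, we have $|\mathbb E_QU|\le L_QW_0$ and $\mathbb E_QV\le L_Q^2W$. Since $D\ge1$, Theorem 1 reduces the claim to showing that $W_0+2\sqrt W\le\beta\,\Xi$ with probability at least $1-\delta$.

Under stability, Lemma 3(a) gives $\mathbb EW_0^2\le4\beta^2$ and $\mathbb EW\le4J\beta^2$. Hence $\mathbb E(W_0+2\sqrt W)^2\le36J\beta^2$, and Markov's inequality gives the claim.

Under uniform stability, $W_0\le2\beta$. The variable $W/4$ is an average of $\sum_j2^{-j}d_j(x)^2$ over $\tau$ and $x$, where $x$ is either fresh or equal to $x_{\tau(1)}$. In both cases $x$ is independent of the functions $d_j$, given $\tau$. Jensen's inequality and Lemma 3(b) therefore give $\mathbb E\,e^{W/(16\beta^2)}\le3^J$. So, with probability at least $1-\delta$,
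$$W\le16\beta^2\big(J\log3+\log(1/\delta)\big)\le32\beta^2\log(2m/\delta).$$
Since $2+2\sqrt{32}\le14$, the claim follows. □

### B.3 Proof of Corollary 2

We use the vector contraction inequality of Maurer [2016]. If $|F_a(w)-F_a(\tilde w)|\le\|\Psi_a(w)-\Psi_a(\tilde w)\|$ for all $a,w,\tilde w$, then
$$\mathbb E\sup_w\sum_a\sigma_aF_a(w)\le\sqrt2\,\mathbb E\sup_w\sum_{a,b}\sigma_{ab}\Psi_{a}(w)_b .$$

*Upper bound.* First consider an $A$-Lipschitz loss with $|\ell'(t)-\ell'(t')|\le B|t-t'|^s$, where $0\le s\le1$. Put $r_a=\|v_a-v'_a\|$ and
$$F_a(w)=\ell(t_a+u_a,y_a)-\ell(t_a,y_a),\qquad t_a=\langle w,v_a'\rangle,\quad u_a=\langle w,v_a-v'_a\rangle .$$
Since $|u_a|\le r_a$, this expression is $Br_a^s$-Lipschitz in $t_a$ and $A$-Lipschitz in $u_a$. Apply the contraction inequality with $\Psi_a=\sqrt2\,(Br_a^st_a,\ Au_a)$, followed by Cauchy–Schwarz:
$$\mathbb E\sup_w\sum_a\sigma_aF_a(w)\le2\Big(\sum_a\big(B^2r_a^{2s}+A^2r_a^2\big)\Big)^{1/2}.$$
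As $F_a(0)=0$, inserting an absolute value costs at most a factor 2. By concavity,
$$\mathfrak D_k(\rho)\le4(B\rho^s+A\rho)/\sqrt k.\tag{3}$$

Now take the loss of the corollary, so that $B=A$ and $s=q-1$. Since $\mathcal V$ has diameter 2, we may assume $\rho\le2$. Then (3) gives $\mathfrak D_k(\rho)\le12A\rho^s/\sqrt k$.

For a second bound, let $\eta=k^{-1/2}$ and $\ell_\eta(t)=\eta^{-1}\int_0^\eta\ell(t+r)\,dr$. This function is $A$-Lipschitz, and its derivative is $A\eta^{s-1}$-Lipschitz. The remainder $\ell-\ell_\eta$ is $A\eta^s$-Lipschitz. Apply (3) with exponent 1 to $\ell_\eta$, and bound the remainder pointwise:
$$\mathfrak D_k(\rho)\le4A(\eta^{s-1}+1)\rho/\sqrt k+A\eta^s\rho\le9A\rho k^{-s/2}.$$
The two bounds combine to give
$$\mathfrak D_k(\beta\sqrt k)\le12A\,\beta^{q/2}\min\{\beta k,\ 1/(\beta k)\}^{1-q/2}.$$
The sum over dyadic $k$ is $O_{A,q}(\beta^{q/2})$. The standard Rademacher bound gives $\Gamma_m(0)=O_A(m^{-1/2})$, and Theorem 3 yields the upper bound. It applies to $|t|^q$ after extending that function by its tangents outside $[-1,1]$.

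*Lower bound.* Let $k=\lceil2/\beta\rceil$, and let $e_0,\ldots,e_k$ be orthonormal. Take
$$v_a=\frac{e_a+k^{-1/2}e_0}{\sqrt2},\qquad v_a'=\frac{e_a-k^{-1/2}e_0}{\sqrt2},\qquad w=\frac1{\sqrt2}\Big(e_0+k^{-1/2}\sum_{a=1}^k\sigma_ae_a\Big).$$
All these vectors lie in the unit ball, and $\|v_a-v'_a\|^2=2/k\le\beta^2k$. Furthermore,
$$|\langle w,v_a\rangle|^q-|\langle w,v'_a\rangle|^q=\sigma_ak^{-q/2}.$$
Thus $\mathfrak D^*(\beta)\ge k^{-q/2}\ge(\beta/3)^{q/2}$. Finally, a fixed feature uniform on $\{0,e_0\}$, with $w=e_0$, has a Bernoulli$(1/2)$ loss. Hence $\Gamma_m(0)=\Omega(m^{-1/2})$, and Theorem 3 gives the lower bound. □

### B.4 Proof of Theorem 4

Identify each polynomial of degree at most $\kappa$ over $\mathbb F_p$ with its graph $x\subset\mathbb F_p^2$. There are $p^{\kappa+1}$ graphs, each has $p$ points, and two distinct graphs share at most $\kappa$ points. Draw graphs uniformly, and write
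$$N(x)=\#\{i:x_i=x\},\qquad n_a=\#\{i:a\in x_i\}.$$
Since $m^2\le p^{\kappa+1}$, with probability at least $1/2$ all training graphs are distinct. We evaluate the gap on this event. Then $N=1$ at every training graph, while a fresh graph has $N=0$ with probability at least $1/2$.

(a) Let $y=x$ and $\rho=\min\{1,\ \beta p/(2\kappa)\}$. Let $\mathcal V\subset\mathbb C$ be the disc of radius $\rho/2$. Define
$$T_S(x)=\sum_{i:\,x_i\ne x}|x\cap x_i|,\qquad \phi_S(x)=\frac\rho2\,e^{\mathrm i\pi T_S(x)/p}.$$
A replacement changes $T_S(x)$ by at most $\kappa$, so it changes $\phi_S(x)$ by at most $\rho\pi\kappa/(2p)\le\beta$.

For $\theta\in(\mathbb Z/2p\mathbb Z)^{\mathbb F_p^2}$, define the 1-Lipschitz head
$$g_\theta(v,x)=\Big|v+\frac\rho2\exp\Big(\frac{\mathrm i\pi}p\sum_{a\in x}\theta_a\Big)\Big|\in[0,1].$$
Choose $\theta_a=n_a\bmod2p$. Since $\sum_{a\in x}n_a=T_S(x)+pN(x)$, the loss at $x$ is $\frac\rho2|1+(-1)^{N(x)}|$. The empirical loss is therefore 0, and the expected loss is at least $\rho/2$.

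(b) Let an input be a pair $(x,s)$, where $s\in\{\pm1\}^{\mathbb F_p^2}$ is uniform and independent of $x$. Put
$$t_S(x,s)=p^{-3/2}\sum_{a\in x}s_a(-1)^{n_a},\qquad u_S(x,s)=(-1)^{N(x)}\,t_S(x,s).$$
With orthonormal vectors $e_0$ and $(e_a)_{a\in\mathbb F_p^2}$, define
$$\phi_S(x,s)=\frac1{\sqrt2}\Big(u_S(x,s)\,e_0+p^{-1/2}\sum_{a\in x}s_ae_a\Big).$$
This vector lies in the unit ball, since $|u_S|\le p^{-1/2}$.

Adding or removing a copy of $x$ leaves $u_S(x,s)$ unchanged. Adding or removing any other graph flips at most $\kappa$ of its summands. A replacement therefore changes $\phi_S(x,s)$ by at most $4\kappa p^{-3/2}/\sqrt2\le3\kappa p^{-3/2}$.

Choose the unit vector
$$w=\frac1{\sqrt2}\Big(e_0+p^{-1}\sum_{a\in\mathbb F_p^2}(-1)^{n_a}e_a\Big).$$
Then $\langle w,\phi_S\rangle=(u_S+t_S)/2$. This is 0 at every training point and equals $t_S$ wherever $N=0$. By Khintchine's inequality, $\mathbb E_s|t_S(x,s)|\ge p^{-3/2}\sqrt{p/3}$. The gap is therefore at least $1/(2\sqrt3\,p)\ge1/(4p)$. □
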